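# Nearly Tight Bounds for Approximating Noisy DNF of at Most Linear Size by Short Conjunctions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A learning algorithm receives random examples $(x,y)$ from an unknown joint distribution over $X\times Y=\{0,1\}^n\times\{0,1\}$, and looks for a hypothesis $h$ that predicts $y$ from $x$. In Valiant's PAC model [15] the outcome $y$ always equals $f(x)$ for a target concept $f$. More generally, we say that $f$ has *noise at most $\varepsilon$* if $\mathrm{Prob}\{f(x)\ne y\}\le\varepsilon$, with no assumption on where the errors fall.

Tarui and Tsukiji [14] studied the *naive search*, which tries Boolean conjunctions in order of their size, that is, their number of variables. They derived two theorems from the approximate inclusion-exclusion formula of Linial and Nisan [8]. If the target is an $s$-term DNF formula without noise, some conjunction of size $O(\sqrt n\log s)$ is correlated with the outcome. If the target is a single conjunction with noise $\varepsilon$, every function of $k=\Omega(\sqrt{n\varepsilon})$ variables can be as useless as a random guess.

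The first theorem allows many terms but no adversarial noise. The second allows such noise but uses only one term. This paper asks how far the two can be improved when both are present. For $s\le n$ and $1/s\le\varepsilon\le1/4$, we show that the necessary and sufficient size is
$$\sqrt n\,(\varepsilon s)^{1/4}$$
up to a factor $s^{o(1)}$.

Much has been learned since [14]. Without noise, the threshold polynomials of Klivans and Servedio [7] show that size $O(n^{1/3}\log s)$ already gives a nonzero correlation. With constant noise, the question is about the approximate degree of DNF. Sherstov [11] proved a lower bound of $\Omega(n^{1-\delta})$ for DNF of polynomial size, where the polynomial depends on $\delta$. This leaves the dependence on $s$ undetermined.

Childs, Kimmel and Kothari [6] proved an upper bound of $O(\sqrt n\,s^{1/4})$ on quantum query complexity, and hence on approximate degree. For linear-size DNF this is $O(n^{3/4})$. The best earlier lower bound that we know of is their $\Omega(n^{0.555})$, proved for quantum query complexity. Bun, Kothari and Thaler [4] conjectured that the quantum upper bound is tight.

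Our positive result extends that upper bound to small noise rates, by the method of [10, 4].

**Theorem 1.1.** Let $1/s\le\varepsilon\le1/4$. If a DNF formula with at most $s$ terms has noise at most $\varepsilon$, then there is a conjunction $h$ of size at most $k=O\big(\sqrt n\,((\varepsilon s)^{1/4}+\sqrt{\log s})\big)$ such that
$$|\mathrm{Prob}\{h(x)=y\}-1/2|\ \ge\ \varepsilon\,2^{-O(k\log n)}.$$

Our main result is the negative one.

**Theorem 1.2.** There is an absolute constant $c$ with the following property. For any $s\le n$ and $1/s\le\varepsilon\le1/4$ there exist a DNF formula $f$ with at most $s$ terms and a joint distribution such that $f$ has noise at most $\varepsilon$, while $\mathrm{Prob}\{h(x)=y\}=1/2$ for every Boolean function $h$ that depends on at most
$$\sqrt n\,(\varepsilon s)^{1/4}\,2^{-c\sqrt{\log s}}$$
variables.

By Theorem 1.1, the size bound of [14] survives noise $1/s$. The next theorem shows that it fails at any polynomially larger noise rate, even when $s$ is a large power of $n$.

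**Theorem 1.3.** Fix an integer $C\ge1$ and $0<\delta<1$. Let $n$ be large, $s=n^C$ and $\varepsilon=s^{\delta-1}$. There exist a DNF formula with at most $s$ terms and a joint distribution such that the formula has noise at most $\varepsilon$, while every Boolean function of at most $n^{1/2+\delta/4-o(1)}$ variables has accuracy exactly $1/2$.

Searching other hypotheses in any fixed order does not avoid the lower bound.

**Theorem 1.4.** For $s\le n/2$ and $1/s\le\varepsilon\le1/4$ there is $k=\sqrt n\,(\varepsilon s)^{1/4}2^{-O(\sqrt{\log s})}$ with the following property. For any list of at most $2^{k/2}$ Boolean functions, there is a joint distribution under which some DNF formula with at most $s$ terms has noise at most $\varepsilon$, while every listed function has accuracy within $2^{-k/4}$ of $1/2$.

Finally, the construction determines the exponent of the approximate degree of linear-size circuits at every depth.

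**Theorem 1.5.** For $10\le s\le n$, some DNF formula with at most $s$ terms has approximate degree at least $\sqrt n\,s^{1/4}2^{-O(\sqrt{\log s})}$. For every fixed $D\ge1$ and all large $n$, some depth-$D$ AND/OR circuit with $n$ variables and at most $n$ gates has approximate degree at least $n^{1-2^{-D}}2^{-O(\sqrt{\log n})}$.

For these circuits, [4] proved an upper bound of $\tilde O(n^{1-2^{-D}})$ and a lower bound of $n^{1-2^{-\Omega(\sqrt D)}}$. Approximate degree is at most twice the quantum query complexity [1]. So Theorem 1.5 also gives the conjectured quantum lower bound for linear-size DNF, up to a factor $n^{o(1)}$. We do not remove this factor, and we do not obtain matching bounds when $s$ is polynomially larger than $n$.

The idea of the lower bound is as follows. Deciding the OR of $m$ bits under noise $\varepsilon$ requires seeing about $r=\sqrt{\varepsilon m}$ of them. Each bit can be hidden behind a long conjunction, but with only $n$ variables, more bits mean shorter conjunctions and weaker hiding. We therefore encrypt the bits with a sequence of keys of rapidly changing lengths, and spend about $n$ variables on each key. A long key is weakly hidden but masks many bits. A short key is strongly hidden and masks the few bits that the longer keys expose. Decrypting one bit uses very few key bits, so the number of terms hardly grows.

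Bun and Thaler [5] and Sherstov [11] also amplify approximate degree by re-encoding the input. Their encodings compress inputs of low Hamming weight, which ours does not.

## 2. Learning Frameworks

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. We write $x_S$ for the restriction of $x$ to a set $S$ of coordinates. The constant 1 is the empty conjunction. Circuits have unbounded fan-in and negations only at the inputs.

**Definition 2.1.** Under a given joint distribution, the *correlation* and the *bias* of a Boolean function $h$ are
$$\mathrm{cor}(h)=\mathrm{Prob}\{h(x)=y\}-1/2,\qquad \mathrm{bias}(h)=\mathrm E[(2y-1)h(x)].$$

Since $\mathrm{bias}(h)=\mathrm{Prob}\{h(x)=y\}-\mathrm{Prob}\{y=0\}$, we have
$$\mathrm{bias}(h)=\mathrm{cor}(h)+\mathrm{cor}(1).\tag{1}$$

**Definition 2.2.** A joint distribution is *$k$-blind* if $y$ is a uniform bit and $x_S$ is independent of $y$ whenever $|S|\le k$.

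Under a $k$-blind distribution every Boolean function of at most $k$ variables has accuracy exactly $1/2$. This notion is the bounded indistinguishability of [2].

The *approximate degree* of $f$ is the least degree of a real polynomial $P$ with $|P(x)-f(x)|\le1/3$ on $X$. The following connection is standard.

**Lemma 2.3.** If $f$ has noise at most $1/10$ under a $k$-blind distribution, then its approximate degree exceeds $k$.

*Proof.* If $P$ has degree at most $k$, blindness gives $\mathrm E[(2y-1)(P(x)-1/2)]=0$. If $P$ approximates $f$, the expression inside this expectation is at least $1/6$ when $f(x)=y$, and at least $-5/6$ always. Its mean is then at least $9/60-5/60>0$. □

## 3. Approximating Inclusion-Exclusion Formulae

We need one positive and one negative fact about a single conjunction. The positive fact sharpens the approximation of Linial and Nisan.

**Theorem 3.1.** (Buhrman, Cleve, de Wolf and Zalka [3]) For $0<\eta\le1/3$, every conjunction over $n$ variables is approximated within $\eta$ at every point of $X$ by a polynomial of degree $O(\sqrt{n\log(1/\eta)})$.

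The negative fact is the lower bound of [8] that Tarui and Tsukiji used. We prove it with explicit constants, interpolating at shifted squares in the manner of Špalek [13].

**Lemma 3.2.** Let $d\ge0$, $K\ge1$ and $L\ge1+Kd^2$ be integers. There are distributions $\mu_0,\mu_1$ over $\{0,1\}^L$ that have the same marginal on every set of at most $d$ coordinates and satisfy
$$\mu_0(0^L)\ge1-5/K,\qquad \mu_1(0^L)=0.$$

*Proof.* Put $w_i=1+Ki^2$ for $0\le i\le d$. Every polynomial $p$ of degree at most $d$ satisfies
$$p(0)=\sum_{i=0}^d c_i\,p(w_i),\qquad c_i=\prod_{j\ne i}\frac{w_j}{w_j-w_i}.\tag{2}$$
Here $c_0=\prod_{j=1}^d(1+1/(Kj^2))\le e^{\pi^2/(6K)}$. For $i\ge1$,
$$|c_i|\le\frac{c_0}{Ki^2}\prod_{1\le j\le d,\ j\ne i}\frac{j^2}{|j^2-i^2|}
=\frac{c_0}{Ki^2}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac{2c_0}{Ki^2}.$$
Hence $\sum_i|c_i|\le c_0(1+\pi^2/(3K))\le e^{5/K}$.

Let $W$ be the sum of the positive $c_i$. Let $\nu_1$ give mass $c_i/W$ to each $w_i$ with $c_i>0$. Let $\nu_0$ give mass $1/W$ to $0$, and mass $|c_i|/W$ to each $w_i$ with $c_i<0$. By (2), these are probability distributions with equal moments up to order $d$. Also $1/W\ge e^{-5/K}\ge1-5/K$.

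To sample $\mu_b$, draw $w$ from $\nu_b$ and take a uniform string of Hamming weight $w$. Given $w$, the probability of a fixed pattern on at most $d$ coordinates is a polynomial in $w$ of degree at most $d$. So the marginals agree. □

## 4. Weak Learnability of Noisy DNF

We approximate inclusion-exclusion twice, first over the terms and then over the literals.

*Proof of Theorem 1.1.* Let $Z(x)\in\{0,\dots,s\}$ count the terms satisfied by $x$. Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil8\sqrt{\varepsilon s}\rceil$, and put
$$Q(z)=T_r\Big(1+\frac{1-z}{s}\Big),\qquad A=Q(0),\qquad p(z)=\frac{A+1-2Q(z)}{A+3}.$$
We have $A\ge1+r^2/s\ge1+64\varepsilon$. Since $\varepsilon\le1/4$, the number $\gamma=(A-1)/(A+3)$ is at least $3\varepsilon$. Moreover $p(0)=-\gamma$, and $\gamma\le p(z)\le1$ for $1\le z\le s$. Therefore
$$\mathrm E[(2y-1)\,p(Z(x))]\ \ge\ 3\varepsilon(1-\varepsilon)-\varepsilon\ \ge\ \varepsilon.\tag{3}$$

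Newton's formula gives $Q(Z)=\sum_{j\le s}\Delta^jQ(0)\binom Zj$, where $\Delta$ is the forward difference. The function $\binom{Z(x)}j$ is a sum of at most $s^j/j!$ products of terms, and each product is a conjunction or zero.

On $[0,1+1/s]$, every derivative of $T_r$ is largest in absolute value at the right endpoint. The mean value theorem for differences thus gives $|\Delta^jQ(0)|\le s^{-j}T_r^{(j)}(1+1/s)$ for $j\le s$. So $Q(Z(x))$ is a linear combination of conjunctions whose coefficients have absolute sum at most
$$\sum_j\frac{T_r^{(j)}(1+1/s)}{j!}=T_r(2+1/s)\le6^r.$$
For $p(Z(x))$ the corresponding sum is at most $1+6^r/2\le6^r$.

Replace each conjunction by its approximation from Theorem 3.1 with $\eta=\varepsilon6^{-r}/2$. This gives a multilinear polynomial $P$ within $\varepsilon/2$ of $p(Z(x))$, of degree at most
$$k=O\big(\sqrt{n(r+\log(1/\varepsilon))}\big)=O\big(\sqrt n\,((\varepsilon s)^{1/4}+\sqrt{\log s})\big).$$
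By (3), $\mathrm E[(2y-1)P(x)]\ge\varepsilon/2$.

Since $|P|\le2$ on $X$, Möbius inversion bounds each coefficient of $P$ by $2^{k+1}$. There are at most $(n+1)^k$ monomials. So some monomial $h$, which is a conjunction of size at most $k$, has $|\mathrm{bias}(h)|\ge\varepsilon/(4(2n+2)^k)$. By (1), either $h$ or the empty conjunction has correlation at least half of this in absolute value. □ Theorem 1.1

## 5. Unlearnability of Noisy DNF

We begin with a single key. It masks each bit by the parity of a few key bits, chosen along an expander. This device and the peeling argument below come from Siegel's hash functions [12]. We need a version in which part of the key is exposed.

Let $\Gamma_1,\dots,\Gamma_m$ be subsets of $[M]$. A point of $[M]$ is *private* for $J\subseteq[m]$ if it belongs to $\Gamma_j$ for exactly one $j\in J$. The family is *$q$-expanding* if every $J$ with $|J|\le q$ has at least $|J|$ private points.

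**Lemma 5.1.** Let $m,q,\lambda,a,M$ be positive integers with $\lambda^2\ge\log(2m)$, $a\ge20\lambda$ and $M\ge2^{a/2}q$. There is a $q$-expanding family of $m$ subsets of $[M]$, each of size at most $\kappa=3\lceil4\lambda^2/a\rceil$.

*Proof.* Form each $\Gamma_j$ from $\kappa$ independent uniform draws. Fix $J$ of size $b$, where $1\le b\le q$, and reveal its $\kappa b$ draws in turn. Each draw repeats an earlier one with conditional probability at most $\rho=\kappa q/M$. Since $8\kappa\le24\lambda\le2^{a/4}$, we have $8\rho\le2^{-a/4}$. So the probability of at least $\kappa b/3$ repeats is at most
$$2^{\kappa b}\rho^{\kappa b/3}=(8\rho)^{\kappa b/3}\le2^{-\lambda^2b}\le(2m)^{-b}.$$
With fewer repeats, at least $\kappa b-2\kappa b/3\ge b$ points are drawn exactly once, and these are private. There are at most $m^b$ sets $J$ of size $b$. Hence the family fails with probability at most $\sum_{b=1}^q2^{-b}<1$. □

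**Lemma 5.2.** Let $\Gamma_1,\dots,\Gamma_m$ be $q$-expanding. For a fixed $u\in\{0,1\}^m$ and a uniform key $z\in\{0,1\}^M$, put
$$u'_j=u_j\oplus\bigoplus_{v\in\Gamma_j}z_v.$$
For any $I\subseteq[M]$ and any $J'\subseteq[m]$ with $|J'|\le q$ there is a set $J\subseteq J'$, chosen independently of $u$, such that $|J|\le|I|$ and the distribution of $(z_I,u'_{J'})$ depends only on $u_J$.

*Proof.* Start with $J=J'$. Suppose that $|J|>|I|$. Then $J$ has a private point $v\notin I$, say $v\in\Gamma_j$ with $j\in J$. The key bit $z_v$ occurs in $u'_j$, but in neither $z_I$ nor $u'_{J\setminus\{j\}}$. Hence $u'_j$ is a uniform bit independent of $(z_I,u'_{J\setminus\{j\}})$, whatever $u$ is. So the distribution of that pair determines the distribution of $(z_I,u'_J)$, and we remove $j$ from $J$.

Repeat until $|J|\le|I|$. The distribution of the remaining pair $(z_I,u'_J)$ depends only on $u_J$. □

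Now we stack keys of different lengths and hide every bit by Lemma 3.2. Write
$$\Lambda(m)=2^{50\lceil\sqrt{\log(2m)}\,\rceil}.$$

**Theorem 5.3.** Let $m,r,t\ge1$ and $k\ge0$ be integers. There is a randomized encoding of strings $u\in\{0,1\}^m$ by strings $x\in\{0,1\}^N$, where
$$N\le t\,\Lambda(m)\,(m+k^2/r),$$
and there are DNF formulae $g_{j,b}$ for $j\in[m]$ and $b\in\{0,1\}$, each with at most $t\Lambda(m)$ terms, such that:

(a) If $u_j\ne b$, then $g_{j,b}(x)=0$ always. If $u_j=b$, then $g_{j,b}(x)=1$ with probability at least $1-2^{-t}$.

(b) For every $S\subseteq[N]$ with $|S|\le k$ there is $J\subseteq[m]$ with $|J|<r$ such that the distribution of $x_S$ depends only on $u_J$.

*Proof.* **Parameters.** Let $\lambda=\lceil\sqrt{\log(2m)}\,\rceil$, $a_0=20\lambda$ and $a_{i+1}=\lfloor3a_i/2\rfloor$. Then $a_{i+1}\ge4a_i/3$. Let $\ell$ be the least index with $r4^{a_\ell}\ge m$. Since $a_\lambda\ge\lambda^2$, we have $\ell\le\lambda$. Put
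$$M_i=r4^{a_i}\ \ (i<\ell),\qquad M_\ell=m,\qquad q_0=r,\qquad q_i=r2^{a_i}\ \ (1\le i\le\ell).$$
For every $i\le\ell$ we have $M_i\le\min\{m,r4^{a_i}\}$, and so
$$M_i\le m,\qquad M_i/q_i^2\le2^{40\lambda}/r.\tag{4}$$

For $i<\ell$ we have $M_i\ge2^{a_i/2}q_{i+1}$. Lemma 5.1 therefore gives a $q_{i+1}$-expanding family $\Gamma^i_1,\dots,\Gamma^i_m\subseteq[M_i]$, with sets of size at most $\kappa_i=3\lceil4\lambda^2/a_i\rceil$. These sizes satisfy
$$\sum_{i<\ell}\kappa_i\le\frac{12\lambda^2}{20\lambda}\sum_{i\ge0}(3/4)^i+3\ell\le6\lambda.\tag{5}$$

**Encoding.** Draw independent uniform keys $z^i\in\{0,1\}^{M_i}$ for $i<\ell$. Starting from $u^0=u$, put
$$u^{i+1}_j=u^i_j\oplus\bigoplus_{v\in\Gamma^i_j}z^i_v,$$
and let $z^\ell=u^\ell$. We call $z^i$ the $i$-th *layer*.

Let $K=70\lambda$, $d_i=\lfloor k/q_i\rfloor$ and $L_i=1+Kd_i^2$. Let $\mu^i_0,\mu^i_1$ be the distributions of Lemma 3.2 for these values. Give each bit $z^i_v$ two blocks of $L_i$ fresh variables, labelled 0 and 1. Draw the block whose label equals $z^i_v$ from $\mu^i_0$, and the other block from $\mu^i_1$. Given the layers, all blocks are drawn independently.

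This describes one *copy*. The string $x$ consists of $t$ independent copies for the same $u$, each with its own keys. By (4),
$$N=2t\sum_{i\le\ell}M_iL_i\le2t(\lambda+1)\big(m+70\lambda\,2^{40\lambda}k^2/r\big)\le t\,\Lambda(m)\,(m+k^2/r).$$

**Property (a).** Within one copy, let $R_{i,v,b}$ be the conjunction saying that block $b$ of the bit $z^i_v$ is all zero. It is false if $z^i_v\ne b$. It is true with probability at least $1-5/K$ if $z^i_v=b$.

By (5), $u_j$ is the parity of at most $6\lambda+1\le7\lambda$ layer bits:
$$u_j=z^\ell_j\oplus\bigoplus_{i<\ell}\ \bigoplus_{v\in\Gamma^i_j}z^i_v.$$
For each assignment of parity $b$ to these bits, take the conjunction of the corresponding $R$'s as a term. Let $g_{j,b}$ be the disjunction of these terms over all copies. It has at most $t2^{6\lambda}$ terms.

A term can be true only if its assignment is the actual one, and then $u_j=b$. In each copy the term of the actual assignment fails with probability at most $7\lambda\cdot5/K=1/2$. The copies are independent, so (a) follows.

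**Property (b).** Fix $S$ with $|S|\le k$. Call a bit of layer $i$ *open* if $S$ contains more than $d_i$ variables of its two blocks. Over all copies together, the number of open bits in layer $i$ is at most
$$k/(d_i+1)<q_i.\tag{6}$$
If a bit is not open, then by Lemma 3.2 the variables of $S$ in its blocks have a distribution that does not depend on its value. So the distribution of $x_S$ is determined by the joint distribution of the open bits.

Consider one copy, and let $I_i$ be its set of open positions in layer $i$. We claim that for every $i\le\ell$ there is $J_i\subseteq[m]$ with $|J_i|\le|I_i|$ and the following property: given $u$ and $z^0,\dots,z^{i-1}$, the distribution of
$$V_i=(z^i_{I_i},\dots,z^\ell_{I_\ell})$$
depends only on $u^i_{J_i}$.

For $i=\ell$ take $J_\ell=I_\ell$. Suppose the claim holds for $i+1$. By (6), $|J_{i+1}|<q_{i+1}$, so Lemma 5.2 applies with $I=I_i$ and $J'=J_{i+1}$. It gives $J_i$ with $|J_i|\le|I_i|$ such that the conditional distribution of $(z^i_{I_i},u^{i+1}_{J_{i+1}})$ depends only on $u^i_{J_i}$. Once $z^i$ is also given, the distribution of $V_{i+1}$ depends only on $u^{i+1}_{J_{i+1}}$. Together these two facts prove the claim for $i$.

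Taking $i=0$, the distribution of the open bits of this copy depends only on $u_{J_0}$. Let $J$ be the union of the sets $J_0$ over the $t$ independent copies. By (6), $|J|<q_0=r$. □

To obtain a DNF formula, we encode the two distributions of Lemma 3.2 themselves.

**Corollary 5.4.** Let $m,t\ge1$ and $k\ge0$ be integers, and let $0<\alpha\le1$. There is a DNF formula $f$ with at most $mt\Lambda(m)$ terms, over at most
$$t\,\Lambda(m)\,\big(m+3k^2/\sqrt{\alpha m}\big)$$
variables, and a $k$-blind joint distribution such that
$$\mathrm{Prob}\{f(x)=1\mid y=0\}\le\alpha,\qquad\mathrm{Prob}\{f(x)=0\mid y=1\}\le2^{-t}.$$

*Proof.* Let $K=\lceil5/\alpha\rceil\le6/\alpha$ and $r=1+\lfloor\sqrt{(m-1)/K}\rfloor$. The integer $Kr^2$ exceeds $m-1$, so $r\ge\sqrt{m/K}\ge\sqrt{\alpha m}/3$. Take $\mu_0,\mu_1$ from Lemma 3.2 with $L=m$ and $d=r-1$.

Draw $y$ uniformly, draw $u$ from $\mu_y$, and encode $u$ as $x$ by Theorem 5.3. Any set of fewer than $r$ bits of $u$ is independent of $y$, so (b) makes this distribution $k$-blind.

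Let $f=\bigvee_jg_{j,1}$. If $y=0$, then $u=0^m$ with probability at least $1-\alpha$, and in that case (a) gives $f(x)=0$. If $y=1$, then some $u_j$ equals 1, and (a) gives $f(x)=1$ with probability at least $1-2^{-t}$. □

When a construction below uses fewer than $n$ variables, we set the others to 0.

*Proof of Theorem 1.2.* Put $t=\lceil\log s\rceil$, $\Lambda=\Lambda(s)$ and $m=\lfloor s/(2t\Lambda)\rfloor$. Suppose first that $m\ge1$. Apply Corollary 5.4 with $\alpha=\varepsilon$ and $k=\lfloor k^*\rfloor$, where
$$k^*=\Big(\frac{n\sqrt{\varepsilon m}}{6t\Lambda}\Big)^{1/2}.$$
The formula has at most $s$ terms and at most $s/2+n/2\le n$ variables. Its noise is at most $\varepsilon$, because $2^{-t}\le1/s\le\varepsilon$. Since $m\ge s/(4t\Lambda)$ and $t\Lambda=2^{O(\sqrt{\log s})}$, we have
$$k^*\ge\sqrt n\,(\varepsilon s)^{1/4}\,2^{-O(\sqrt{\log s})}.$$

If $m=0$, then $s$ is bounded by an absolute constant. Use Lemma 3.2 with $L=n$, $K=5s$ and $d=\lfloor\sqrt{(n-1)/K}\rfloor$. Draw $y$ uniformly and $x$ from $\mu_{1-y}$. The single term $\bar x_1\wedge\dots\wedge\bar x_n$ has noise at most $1/s$, and the distribution is $\Omega(\sqrt n)$-blind. This suffices when $c$ is large enough. □ Theorem 1.2

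*Proof of Theorem 1.3.* Put $\alpha=n^{\delta-1}$, $t=\lceil\log(Cs)\rceil$ and $\Lambda=\Lambda(n)$. Apply Corollary 5.4 with
$$m=\Big\lfloor\frac n{2Ct\Lambda}\Big\rfloor=n^{1-o(1)},\qquad k=\Big\lfloor\Big(\frac{n\sqrt{\alpha m}}{6Ct\Lambda}\Big)^{1/2}\Big\rfloor=n^{1/2+\delta/4-o(1)}.$$
The resulting formula has at most $n$ terms and at most $n/C$ variables.

Take the conjunction of $C$ copies of it on disjoint variables. This expands into a DNF formula with at most $n^C=s$ terms. Draw one uniform $y$, and then draw the $C$ inputs independently given $y$. The distribution is still $k$-blind. The error probability is at most $\alpha^C=\varepsilon$ when $y=0$, and at most $C2^{-t}\le\varepsilon$ when $y=1$. □ Theorem 1.3

The next proof is the averaging argument behind Sherstov's pattern matrix method [9].

*Proof of Theorem 1.4.* Let $n'=\lfloor n/2\rfloor$. Take the formula $f$ and the $k$-blind distribution of $(x',y)$ constructed for Theorem 1.2 on $n'$ variables. Fix $n'$ disjoint pairs among the $n$ variables. Let $V$ contain one variable from each pair, and let $w\in\{0,1\}^{n'}$. Define $x$ by $x_V=x'\oplus w$, with all other coordinates uniform and independent. Then $f(x_V\oplus w)$ is a DNF formula with at most $s$ terms and noise at most $\varepsilon$.

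For a listed $h$, write $2h-1=\sum_Ub_U\chi_U$, where $\chi_U(x)=(-1)^{\sum_{i\in U}x_i}$ and $\sum_Ub_U^2=1$. Identify $V$ with $[n']$ through the pairs. Then
$$2\,\mathrm{cor}(h)=\sum_{U\subseteq V}b_U\,\chi_U(w)\,\mathrm E[(2y-1)\chi_U(x')].$$
The expectations vanish for $|U|\le k$ and are at most 1 in absolute value otherwise. For uniform $V$ and $w$, orthogonality of the characters gives
$$\mathrm E_{V,w}\big[4\,\mathrm{cor}(h)^2\big]\le\sum_{|U|>k}b_U^2\,\mathrm{Prob}\{U\subseteq V\}\le2^{-k}.$$
Summing over the list, some choice of $V$ and $w$ has $\sum_h\mathrm{cor}(h)^2\le2^{-k/2}$. □ Theorem 1.4

*Proof of Theorem 1.5.* The first statement follows from Lemma 2.3 and the blind distribution constructed for Theorem 1.2 with $\varepsilon=1/10$.

For the second, call a circuit *layered* if its levels alternate between AND and OR, and each gate reads only the level below it. We prove the following by induction on $D$. For every fixed $\varepsilon>0$ and all large $n$, some layered depth-$D$ circuit with $n$ variables and at most $n$ gates has noise at most $\varepsilon$ under a $k_D(n)$-blind distribution, where
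$$k_D(n)=n^{1-2^{-D}}2^{-O(\sqrt{\log n})}.$$
Lemma 2.3 then finishes the proof. The case $D=1$ is Lemma 3.2, applied to an OR gate.

For the inductive step put $t=\lceil2\log n\rceil$, $\Lambda=\Lambda(n)$ and $m=\lfloor n/(4t\Lambda)\rfloor$. Take a depth-$D$ circuit $F$ on $m$ variables, and its distribution of $(u,y)$, for noise $\varepsilon/2$. By negating both $F$ and $y$ if necessary, we may assume that the bottom gates are OR gates. Encode $u$ by Theorem 5.3 with
$$r=\lfloor k_D(m)\rfloor+1,\qquad k=\big\lfloor\sqrt{nr/(2t\Lambda)}\big\rfloor.$$
This uses at most $n$ variables. By (b), the distribution of $(x,y)$ is $k$-blind, and $k\ge n^{1-2^{-D-1}}2^{-O(\sqrt{\log n})}$.

Substitute $g_{j,1}$ for the literal $u_j$ and $g_{j,0}$ for $\bar u_j$. The OR gates of these formulae merge into the bottom gates of $F$. The result is a layered circuit of depth $D+1$ with at most $m+2mt\Lambda\le n$ gates. By (a), it differs from $F(u)$ with probability at most $m2^{-t}\le1/n\le\varepsilon/2$. So its noise is at most $\varepsilon$. □ Theorem 1.5
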